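\documentclass[a4paper,USenglish]{lipics-v2021}
\usepackage{mathtools}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\DTW}{\mathsf{DTW}}
\newcommand{\TW}{\mathsf{TW}}
\newcommand{\DBTW}{\mathsf{DBTW}}
\newcommand{\BTW}{\mathsf{BTW}}
\newcommand{\Buchi}{\mathsf{B\ddot{u}chi}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Win}{\mathsf{Window}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\fr}{\mathsf{frac}}

\title{Open Windows, Closed Windows: Timed Games with Boolean Combinations of Window Parity Objectives}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Timed Games with Boolean Combinations of Window Parity Objectives}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Timed and hybrid models}
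\keywords{window objectives, timed automata, timed games, boundedness}
\nolinenumbers
\hideLIPIcs

\begin{document}
\maketitle

\begin{abstract}
A \emph{window parity objective} asks that odd priorities be followed by smaller even ones within a time bound. The bound is either given (\emph{fixed} objectives) or only required to exist (\emph{bounded} objectives). Main, Randour and Sproston proved that, for conjunctions of objectives of either kind, verification of timed automata is \textsf{PSPACE}-complete and solving timed games is \textsf{EXPTIME}-complete~\cite{MRS21,MRS22}.

We prove the same bounds for \emph{arbitrary Boolean combinations} of fixed and bounded window parity objectives, direct or prefix-independent, and of B\"uchi objectives. We also let some fixed objectives share an unknown integer window size. If they all occur positively, or all negatively, the set of suitable sizes can be computed within the same bounds. If both polarities are allowed, the existence of a size for which a timed game can be won is undecidable.
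\end{abstract}

\section{Introduction}

\subparagraph{Timed automata and games.}
Timed automata~\cite{AD94} describe real-time systems through finitely many locations and real-valued clocks. In a timed game, the actions of such an automaton are divided between a system and its environment. We use the semantics of~\cite{AFHMS03}: the system must meet its objective when time diverges, and must not be at fault when time converges. \emph{Verification} asks whether all time-divergent paths of an automaton meet an objective. \emph{Realizability} asks whether the system can win a game.

\subparagraph{Window objectives.}
Windows originate in mean-payoff and total-payoff games~\cite{CDRR15} and were adapted to parity games in~\cite{BHR16}. A window opens at each position of a play and closes once its least priority is even. A fixed objective prescribes a bound on the duration of windows. A bounded objective asks that some bound hold along the play. Each has a \emph{direct} form, which concerns all windows, and a prefix-independent form, which concerns all but finitely many.

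Main, Randour and Sproston~\cite{MRS21} showed that verification is \textsf{PSPACE}-complete and realizability is \textsf{EXPTIME}-complete for conjunctions of fixed objectives. They later obtained the same results for conjunctions of bounded objectives~\cite{MRS22}. These are the most general results on timed window parity objectives that we know of.

\subparagraph{Beyond conjunctions.}
Timing guarantees usually rest on timing assumptions. A server cannot promise a bounded response time outright if it depends on a database. It can promise that its response time is bounded \emph{if that of the database is}. Such an implication contains a negated bounded objective, which holds when windows grow arbitrarily long, even if each of them closes. The methods for conjunctions do not handle such objectives (Section~\ref{sec:comparison}).

\subparagraph{Contributions.}
A \emph{window formula} is a Boolean combination of the four kinds of window parity objectives and of B\"uchi objectives. Each atom has its own priority function and, where relevant, its own window size, written in binary.
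\begin{enumerate}
\item For window formulas, verification is \textsf{PSPACE}-complete and realizability is \textsf{EXPTIME}-complete (Theorem~\ref{thm:main}).
\item Suppose that some fixed atoms share an unknown positive integer size, and that they all occur positively or all occur negatively. The set of sizes for which the answer is yes can be computed in polynomial space for verification and in exponential time for realizability (Theorem~\ref{thm:unknown}). This yields the strongest achievable guarantee, or the weakest sufficient assumption, in any Boolean context.
\item Without the restriction on polarity, the existence of a size that makes the formula realizable is undecidable (Theorem~\ref{thm:unknown}).
\end{enumerate}
We first reduce to games on finite graphs in which the winner depends on which of several counters are unbounded. We then eliminate the counters by means of a \emph{concession game} (Definition~\ref{def:concession}). There, a player who needs a counter to be large keeps increasing it until the opponent concedes that it is large enough. The concession game is a Muller game whose number of colors is linear in the number of atoms. The main step is to show that it has the same winner as the original game (Theorem~\ref{thm:concession}).

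\subparagraph{Comparison.}
The first result contains the completeness theorems of~\cite{MRS21,MRS22}. It also retains a finer feature of their algorithms: for a fixed number of atoms, games are solved in time polynomial in the usual bound on the number of regions, the number of priorities and the window sizes.

The difficulty lies in the bounded atoms, since fixed atoms can be tracked by a product construction. The finite games that we obtain have winning conditions definable in weak monadic second-order logic with the unbounding quantifier. Boja\'nczyk proved such games decidable~\cite[Example~2]{Boj14}, through satisfiability of a logic on infinite trees and without a complexity bound. Decidability alone would therefore follow from Section~\ref{sec:reduction} and his theorem. The optimal bounds come from Section~\ref{sec:meter}, which does not use that theorem.

\subparagraph{Outline.}
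Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:formulas} introduces window formulas. Section~\ref{sec:reduction} reduces both decision problems to finite games with counters, which Section~\ref{sec:meter} solves. Section~\ref{sec:unknown} bounds unknown window sizes. Section~\ref{sec:complexity} derives the algorithms and the lower bounds.

\subparagraph{Related work.}
Boolean combinations involving direct fixed window mean-payoff objectives, which are $\omega$-regular, are studied for untimed games in~\cite{BHRa16}. Several of our tools are classical. Ticks, blame and turn-based region games come from~\cite{AFHMS03,CHP11}. Extracting a bound from a finite-memory strategy by pumping is standard for finitary and prompt objectives~\cite{CHH09,KPV09,FZ14}. Pauly~\cite{Pau18} gives exponential bounds for parameters of untimed games. The round-robin over nested sets in the concession game follows the strategies of McNaughton and Zielonka for Muller games~\cite{McN93,Zie98}. Closest in spirit are the games with bound guess actions of Colcombet and G\"oller~\cite{CG16}, where numerical bounds chosen by the players are also traded for $\omega$-regular conditions. Our undecidability proof encodes counters as offsets between timers, as is done for parametric timed automata~\cite{AHV93,BBLS15}.

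\section{Preliminaries}\label{sec:prelim}

\subparagraph*{Timed automata.}
We use the model of~\cite{MRS21}. A \emph{clock constraint} is a conjunction of comparisons $x\sim c$, where $x$ is a clock, ${\sim}\in\{<,\leq,\geq,>\}$ and $c\in\IN$ is written in binary. A \emph{timed automaton} (TA) $\A=(L,\ell_{\mathsf{init}},C,\Sigma,I,E)$ has finite sets $L$, $C$ and $\Sigma$ of locations, clocks and actions. Each location $\ell$ has a constraint $I(\ell)$, its invariant. An edge $(\ell,g,a,D,\ell')\in E$ has a guard $g$, an action $a$ and a set $D$ of clocks to reset. Distinct edges with the same source and action have incompatible guards. A special clock $\gamma\in C$ is never reset. We write $c_x$ for the largest constant compared with $x$, or $0$ if there is none.

A \emph{state} is a pair $(\ell,\nu)$ where $\nu\in\IR_{\geq0}^C$ satisfies $I(\ell)$. The initial state consists of $\ell_{\mathsf{init}}$ and the zero valuation, which is assumed to satisfy the invariant. A \emph{move} is a pair $(\delta,a)\in\IR_{\geq0}\times(\Sigma\cup\{\bot\})$. It is enabled in $(\ell,\nu)$ only if $\nu+\delta$ satisfies $I(\ell)$. The move $(\delta,\bot)$ then leads to $(\ell,\nu+\delta)$. For $a\in\Sigma$, there must also be an edge $(\ell,g,a,D,\ell')$ with $\nu+\delta\models g$. The move leads to $\ell'$ with the valuation obtained from $\nu+\delta$ by resetting $D$, and this valuation must satisfy $I(\ell')$. Invariants are convex, so if $(\delta,a)$ is enabled, then so is $(\delta',\bot)$ for all $\delta'\leq\delta$.

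A \emph{path} is an infinite sequence of states $s_n=(\ell_n,\nu_n)$ that starts in the initial state and whose consecutive states are linked by moves. We put $t_n=\nu_n(\gamma)$. The path is \emph{time-divergent} if $t_n\to\infty$.

\subparagraph*{Timed games.}
A \emph{timed game} (TG) $\G=(\A,\Sigma_1,\Sigma_2)$ partitions $\Sigma$ between players $\Pl_1$ and $\Pl_2$. At step $n$, each $\Pl_i$ proposes a move enabled in $s_n$ with action in $\Sigma_i\cup\{\bot\}$. The move with the smaller delay produces $s_{n+1}$. In case of a tie, either move may do so. A \emph{play} is the resulting infinite sequence of states and pairs of moves, from the initial state. Player $\Pl_1$ is \emph{blamed} for step $n$ if its own move leads from $s_n$ to $s_{n+1}$.

A strategy of $\Pl_1$ maps finite prefixes of plays to moves that it may propose. It is \emph{winning} for an objective if all time-divergent plays consistent with it satisfy the objective, and $\Pl_1$ is blamed finitely often in all other plays consistent with it.

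\subparagraph*{Decision problems.}
The \emph{verification problem} asks whether every time-divergent path of a TA satisfies an objective. The \emph{realizability problem} asks whether $\Pl_1$ has a winning strategy in a TG.

\subparagraph*{Games on graphs.}
An \emph{arena} is a finite directed multigraph $(V,T)$ without dead ends, with an initial vertex, in which each vertex is controlled by $\Pl_1$ or $\Pl_2$. The controller of the current vertex picks the next edge. We view infinite paths $\rho$ as sequences of edges, and write $\rho_{n\to}$ for the suffix obtained by deleting $n$ edges. In a \emph{Muller game}, each vertex has a color, and the set of colors seen infinitely often determines the winner. We use two known facts.

\begin{proposition}[\cite{GH82,CJKLS17}]\label{prop:muller}
In a Muller game with $n$ vertices and $\mu$ colors, one of the players has a winning strategy with at most $(\mu+1)!$ memory states. Given the winning condition as a table, this player can be determined in time $(\mu^\mu n)^{O(1)}$.
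\end{proposition}

\section{Window formulas}\label{sec:formulas}

\subsection{Definitions}

Let $p\colon L\to\{0,\dots,d-1\}$ be a priority function, and consider a path or play. The \emph{window opened at $n$} \emph{closes} at the least $j\geq n$ for which $\min_{n\leq i\leq j}p(\ell_i)$ is even. Its \emph{size} is $w_p(n)=t_j-t_n$, or $\infty$ if there is no such $j$. For an integer $\lambda\geq1$ and a set $F\subseteq L$, we consider the following objectives:
\begin{itemize}
\item $\DTW(p,\lambda)$: $w_p(n)<\lambda$ for all $n$;
\item $\TW(p,\lambda)$: $w_p(n)<\lambda$ for all but finitely many $n$;
\item $\DBTW(p)=\bigcup_\lambda\DTW(p,\lambda)$ and $\BTW(p)=\bigcup_\lambda\TW(p,\lambda)$;
\item $\Buchi(F)$: $\ell_n\in F$ for infinitely many $n$.
\end{itemize}
The first two are the \emph{fixed} objectives of~\cite{MRS21}, where it is shown that windows opened during a delay may be ignored. The next two are the \emph{bounded} objectives of~\cite{MRS22}. Their bound may depend on the play.

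\begin{definition}
A \emph{window formula} is built from the objectives above, called \emph{atoms}, with $\neg$, $\wedge$ and $\vee$.
\end{definition}

We write $k$ for the number of distinct atoms and take $d$ common to all priority functions. B\"uchi atoms allow window formulas to include classical parity, Rabin and Streett conditions at polynomial cost.

\subsection{Comparison with conjunctions}\label{sec:comparison}

If a conjunction of bounded objectives holds in a TA, or is realizable, then so does its fixed counterpart for a large enough size~\cite{MRS22}. This fails for a single disjunction.

\begin{example}
Take two locations $\ell_1$ and $\ell_2$, the first being initial, with one edge from $\ell_1$ to $\ell_2$ and no clock constraints. Let $p_i$ be $1$ on $\ell_i$ and $0$ on the other location. Paths that leave $\ell_1$ satisfy $\DBTW(p_1)$ and the others satisfy $\DBTW(p_2)$. Yet $\DTW(p_1,\lambda)\vee\DTW(p_2,\lambda)$ fails for every $\lambda$, as a path can leave $\ell_1$ at time $\lambda$.
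\end{example}

The game algorithms of~\cite{MRS22} are built on replacing ``within bounded time'' by ``eventually''. This is incorrect under negation.

\begin{example}
Add an edge from $\ell_2$ to $\ell_1$ and give both edges to $\Pl_1$. The formula $\Buchi(\{\ell_2\})\wedge\neg\BTW(p_1)$ is realizable: stay $n$ time units in $\ell_1$ on the $n$th visit. The formula becomes unsatisfiable if $\BTW(p_1)$ is replaced by ``all windows close'' or by the parity objective. No path with an ultimately periodic sequence of moves satisfies it.
\end{example}

\subsection{Properties of windows}

We need the inductive property of~\cite{BHR16,MRS21}, in the following form.

\begin{lemma}\label{lem:nest}
If the window opened at $n$ closes at $j$, then every window opened at $m\in\{n,\dots,j\}$ closes at $j$ or earlier.
\end{lemma}
\begin{proof}
By minimality of $j$, the priority $p(\ell_j)$ is even and is the least one at positions $n,\dots,j$. It is therefore also the least one at positions $m,\dots,j$.
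\end{proof}

A path or play is \emph{short} if $t_{n+1}-t_n\leq1$ for all $n$. Its step $n$ is a \emph{tick} if $\lfloor t_{n+1}\rfloor>\lfloor t_n\rfloor$. Time diverges exactly when there are infinitely many ticks. If the window opened at $n$ closes at $j$, let $\hat w_p(n)$ be the number of ticks among steps $n,\dots,j-1$. If it never closes, count all ticks from step $n$ on. In the first case $\hat w_p(n)=\lfloor t_j\rfloor-\lfloor t_n\rfloor$. Hence, on short time-divergent plays and for all integers $\lambda$,
\begin{equation}\label{eq:ticks}
w_p(n)<\lambda\ \Longrightarrow\ \hat w_p(n)\leq\lambda\ \Longrightarrow\ w_p(n)<\lambda+1 .
\end{equation}

\begin{lemma}\label{lem:short}
For each time-divergent path, there is a short time-divergent path that satisfies the same atoms.
\end{lemma}
\begin{proof}
Split each long move by letting finitely many $\bot$-moves precede it. Every inserted state has the location of the last original state before it. Windows opened at original positions thus keep their sizes. A window opened at an inserted position is no larger than the one opened at the last original position before it. The locations seen infinitely often are unchanged.
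\end{proof}

\section{Reduction}\label{sec:reduction}

Fix a TG $\G$ and a window formula $\varphi$. For the verification of a TA $\A$, take $\G=(\A,\Sigma,\emptyset)$. We build a finite arena, transfer strategies to and from it, and then express $\varphi$ through counters.

\subsection{Encoding the objective in an arena}

\subparagraph*{Observers.}
Each fixed atom with parameters $p$ and $\lambda$ receives an \emph{observer}. Each atom $\DBTW(p)$ receives one with $\lambda=\infty$. Observers are variants of the expansion of~\cite{MRS21} that run independently and never restrict the play. An observer stores a value $q$, which is an odd priority or $\infty$, a clock $z$ and a flag. Initially $(q,z)=(\infty,0)$ and the flag is down. On a step from location $\ell$ with delay $\delta$, it computes $q'=\min\{q,p(\ell)\}$ and acts as follows.
\begin{itemize}
\item If $q'$ is even, it emits \emph{close} and sets $(q,z)=(\infty,0)$.
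\item If $q'$ is odd and $z+\delta\geq\lambda$, it emits \emph{alarm}, sets $(q,z)=(\infty,0)$ and raises its flag for good.
\item Otherwise, it sets $(q,z)=(q',z+\delta)$.
\end{itemize}
The clock is omitted when $\lambda=\infty$.

\begin{lemma}\label{lem:observer}
On a time-divergent play, $\DTW(p,\lambda)$ holds if and only if its observer emits no alarm, and $\TW(p,\lambda)$ holds if and only if its observer emits finitely many. Moreover, $\DBTW(p)$ holds if and only if $\BTW(p)$ holds and its observer emits close infinitely often.
\end{lemma}
\begin{proof}
The observer follows the window opened at $0$ and, after an emission at step $j$, the window opened at $j+1$. Suppose that it is following the window opened at $n$. An alarm means that $w_p(n)\geq\lambda$. A close at step $j$ means that this window closes at $j$ and has size less than $\lambda$. By Lemma~\ref{lem:nest}, all windows opened at $n,\dots,j$ then have size less than $\lambda$. If $\lambda$ is finite, divergence forces one of the two emissions to occur. The first two claims follow.

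If $\lambda=\infty$, the same reasoning shows that close is emitted infinitely often exactly when all windows close. If they all close, a bound that is valid for all but finitely many windows can be enlarged to cover the others. Conversely, $\DBTW(p)$ implies both $\BTW(p)$ and that all windows close.
\end{proof}

\subparagraph*{Regions.}
A \emph{configuration} is a state together with the contents of the observers. Let $C'$ consist of $C$ and the observer clocks, with $c_z=\lambda$ for the clock $z$ of an observer with bound $\lambda$. Two configurations are \emph{equivalent} if they agree on:
\begin{itemize}
\item the location, the values $q$ and the flags;
\item $\min\{\lfloor\nu(x)\rfloor,c_x+1\}$ and whether $\nu(x)$ is an integer, for each $x\in C'$;
\item the ordering, including equalities, of the fractional parts of all clocks in $C'$.
\end{itemize}
The number of classes is at most
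\begin{equation}\label{eq:size}
R=|L|\cdot(2d+2)^k\cdot(|C|+k)!\cdot2^{|C|+k}\cdot\prod_{x\in C}(c_x+2)\cdot\prod_i(\lambda_i+2),
\end{equation}
where the last product ranges over the fixed atoms.

The \emph{label} of a step of a short play records its source location, whether it is a tick, whether $\Pl_1$ is blamed, and the emissions and flags of the observers. The \emph{word} of the play is its sequence of labels. Let $\xi$ be a configuration and let $m$ be an enabled move of $\Pl_1$ with delay at most $1$. The \emph{option} $O(\xi,m)$ is the set of pairs (label, class of the next configuration) of all steps that can occur from $\xi$ when $\Pl_1$ proposes $m$.

\begin{lemma}\label{lem:options}
Equivalent configurations have the same set of options. This set can be computed from their class in time polynomial in the length of the input.
\end{lemma}
\begin{proof}
Let $m=(\delta,a)$. A step from $\xi$ is produced either by $m$, which is possible since $\Pl_2$ may propose $(\delta,\bot)$, or by an enabled move $(\delta',a')$ of $\Pl_2$ with $\delta'\leq\delta$. In the first case $\Pl_1$ is blamed. In the second, it is blamed exactly when $\delta'=\delta$, the two moves have the same target location, and their reset sets differ only on clocks that are $0$ after the delay.

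Let $\nu$ and $\tilde\nu$ be the valuations of two equivalent configurations. There is an increasing bijection $\theta$ of $[0,1]$ that maps $1-\fr(\nu(x))$ to $1-\fr(\tilde\nu(x))$ for all $x\in C'$. Call the former points, together with $0$ and $1$, \emph{breakpoints}. Given the class of $\nu$, the position of $\delta$ among the breakpoints determines the class of $\nu+\delta$ and whether a tick occurs. So $\nu+\delta$ and $\tilde\nu+\theta(\delta)$ are equivalent and agree on ticks. Equivalence respects resets and the constraints of $\A$ and of the observers. As $\theta$ preserves the order of delays, the moves $(\delta,a)$ and $(\theta(\delta),a)$ give the same option.

Taking $\tilde\nu=\nu$ shows that an option depends only on $a$ and on the position of $\delta$ among the breakpoints. To compute the options, choose a representative whose clock values are multiples of $\varepsilon=1/(|C'|+1)$. It suffices to try the multiples of $\varepsilon/2$ for $\delta$ and those of $\varepsilon/4$ for $\delta'$.
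\end{proof}

\begin{definition}
In the \emph{region arena} $\R$, player $\Pl_1$ controls the classes, and $\Pl_2$ controls the pairs formed by a class and one of its options. An unlabeled edge leads from each class to each of its pairs. For each element of its option, a pair has an edge with the given label to the given class. The initial vertex is the class of the initial configuration.
\end{definition}

The word of an infinite path of $\R$ is the sequence of its labels.

\subsection{Translating strategies}

Let $\Omega$ be a set of infinite words whose membership does not depend on blame. We define a game $\R(\Omega)$ for each decision problem.
\begin{itemize}
\item For realizability, the arena is $\R$. Player $\Pl_1$ wins if there are infinitely many ticks and the word is in $\Omega$, or if there are finitely many ticks and finitely many blamed steps.
\item For verification, the arena is $\R$ with all vertices given to $\Pl_2$. Player $\Pl_1$ wins if the word is in $\Omega$ or there are finitely many ticks.
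\end{itemize}
For any window formula $\psi$, write $\psi\sqsubseteq\Omega$ if all short time-divergent plays that satisfy $\psi$ have their word in $\Omega$. Write $\Omega\sqsubseteq\psi$ for the converse implication.

\begin{lemma}\label{lem:transfer}
The following hold for both decision problems.
\begin{enumerate}
\item If $\psi\sqsubseteq\Omega$ and the answer for $\psi$ is yes, then $\Pl_1$ wins $\R(\Omega)$.
\item If $\Omega\sqsubseteq\psi$ and $\Pl_1$ wins $\R(\Omega)$, then the answer for $\psi$ is yes.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with realizability. For Item~1, let $\sigma$ be winning in $\G$. While playing in $\R$, player $\Pl_1$ maintains a short prefix of a play that is consistent with $\sigma$ and whose last configuration $\xi$ lies in the current class. Let $m$ be the move proposed by $\sigma$. If its delay is at most $1$, then $\Pl_1$ picks $O(\xi,m)$, and extends the prefix by a step that realizes the edge picked by $\Pl_2$.

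Otherwise, $\Pl_1$ picks $O(\xi,(1,\bot))$. The next edge is then realized by a move of delay at most $1$ that is available to $\Pl_2$, possibly $(1,\bot)$ itself. We extend the prefix by letting $\Pl_2$ propose this move against $m$. The labels of the step and of the edge agree, except possibly for blame when the delay is exactly $1$, in which case the step is a tick.

In the limit we obtain a short play consistent with $\sigma$. If it is time-divergent, its word is in $\Omega$, and so is the word of the path. Otherwise, the two words differ at finitely many places, so the path has finitely many blamed steps.

For Item~2, $\Pl_1$ follows its strategy in $\R$ and always proposes a move that gives the chosen option. Such a move exists by Lemma~\ref{lem:options}. Every resulting play is short and has the word of a path won by $\Pl_1$, so the strategy is winning.

Now consider verification. By Lemma~\ref{lem:options}, every infinite path of $\R$ from the initial vertex lifts, step by step, to a short play with the same word. The states of this play are those of a path of $\A$, which gives Item~1. For Item~2, a counterexample can be taken short by Lemma~\ref{lem:short}. It becomes a play when $\Pl_1$ proposes its moves $(\delta,a)$ and $\Pl_2$ proposes $(\delta,\bot)$. This play induces a path of $\R$ with infinitely many ticks and a word outside $\Omega$.
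\end{proof}

\subsection{Meters}

A \emph{meter} is a deterministic finite automaton that reads the edges of an arena. On each edge it outputs one operation on a counter: \emph{increment}, \emph{reset} or \emph{skip}. To \emph{start} a meter is to put it in its initial state with counter $0$. For an infinite path $\rho$, let $\val(\rho)\in\IN\cup\{\infty\}$ be the supremum of the counter when the meter is started at the beginning of $\rho$. We require meters to be \emph{monotone}: for every $\rho$, the sequence $(\val(\rho_{n\to}))_{n\in\IN}$ is non-increasing.

Given meters indexed by $K=\{1,\dots,\kappa\}$, let
\[U(\rho)=\{i\in K\mid\val_i(\rho_{n\to})=\infty\text{ for all }n\}.\]
By monotonicity, $i\in U(\rho)$ as soon as $\limsup_n\val_i(\rho_{n\to})=\infty$.

\begin{definition}
A \emph{meter game} consists of an arena, meters indexed by $K$, and a family $\F\subseteq2^K$. Player $\Pl_1$ wins a path $\rho$ if $U(\rho)\in\F$, and $\Pl_2$ wins it otherwise.
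\end{definition}

We use two kinds of meters. For a set $X$ of edges, the one-state meter $\Count(X)$ increments on $X$ and skips elsewhere. It is monotone, and it belongs to $U(\rho)$ exactly when $\rho$ uses $X$ infinitely often.

The states of the meter $\Win(p)$ are the odd priorities and the initial state $\infty$. It ignores unlabeled edges. In state $q$, on a label with location $\ell$, it computes $q'=\min\{q,p(\ell)\}$. If $q'$ is even, it resets and goes to $\infty$. Otherwise it goes to $q'$, and increments if the label is a tick.

When started just before step $n$, this meter counts the ticks of the window opened at $n$. If that window closes at $j$, it continues with the window opened at $j+1$, and so on. By Lemma~\ref{lem:nest}, every window opened at $n$ or later lies within one of these windows. The value of the meter is therefore
\begin{equation}\label{eq:meter}
\sup_{m\geq n}\hat w_p(m).
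\end{equation}
In particular, it is monotone.

\begin{theorem}\label{thm:reduction}
For each decision problem, there is a meter game on $\R$ that $\Pl_1$ wins if and only if the answer for $\varphi$ is yes. It has at most $2k+2$ meters, and the product of their numbers of states is at most $(d+1)^k$. For verification, $\Pl_2$ controls all vertices and $\emptyset\in\F$.
\end{theorem}
\begin{proof}
Interpret the atoms on words as follows, where alarms, flags and closes are those of the observer of the atom.
\begin{center}
\begin{tabular}{ll}
$\Buchi(F)$ & $\Count(\text{location in }F)\in U$\\
$\TW(p,\lambda)$ & $\Count(\text{alarm})\notin U$\\
$\DTW(p,\lambda)$ & $\Count(\text{flag raised})\notin U$\\
$\BTW(p)$ & $\Win(p)\notin U$\\
$\DBTW(p)$ & $\Win(p)\notin U$ and $\Count(\text{close})\in U$
\end{tabular}
\end{center}
By Lemma~\ref{lem:observer}, \eqref{eq:ticks} and~\eqref{eq:meter}, this interpretation is exact on short time-divergent plays. The set $\Omega$ of words on which $\varphi$ evaluates to true thus satisfies $\varphi\sqsubseteq\Omega\sqsubseteq\varphi$. After adding $\Count(\text{tick})$ and $\Count(\text{blame})$, the winner of a path in $\R(\Omega)$ depends only on $U$. Lemma~\ref{lem:transfer} concludes.
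\end{proof}

\section{Meter games}\label{sec:meter}

Fix a meter game on an arena $(V,T)$, and let $Q_i$ be the state set of meter $i$. We say that $S\subseteq K$ \emph{favors} $\Pl_1$ if $S\in\F$, and that it favors $\Pl_2$ otherwise.

\subsection{The concession game}

An \emph{order} is a permutation $(i_1,\dots,i_\kappa)$ of $K$. It places meter $i_h$ at \emph{level} $h$. The \emph{pool} of level $h$ is $S_h=\{i_h,\dots,i_\kappa\}$. An additional level $\kappa+1$ has the empty pool. The \emph{owner} of a level is the player favored by its pool.

The \emph{rotation} at level $h\leq\kappa$ keeps $i_1,\dots,i_{h-1}$ in place. It puts at level $h$ the next larger element of $S_h$ after $i_h$, or the least element of $S_h$ if $i_h$ is the largest. The rest of $S_h$ follows in increasing order. This rotation preserves the pools, and hence the owners, of levels $1,\dots,h$.

\begin{definition}\label{def:concession}
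A position of the \emph{concession game} consists of a vertex, an order and a state of each meter. It contains no counter values. The initial position consists of the initial vertex, the order $(1,\dots,\kappa)$ and the initial states. A round has three stages.
\begin{enumerate}
\item The controller of the vertex picks an edge. Each meter reads it and outputs an operation.
\item First $\Pl_1$ and then $\Pl_2$ may \emph{concede} one level $h\leq\kappa$ owned by the other player.
\item If some level is conceded, the least conceded level $h$ is \emph{hit}: the order is rotated at level $h$, and all meters in $S_h$ are restarted.
\end{enumerate}
In an infinite play, a level $h\leq\kappa$ is \emph{active} if it is hit infinitely often, or if the operations output at level $h$ in Stage~1 include infinitely many increments and finitely many resets. Level $\kappa+1$ is always active. The play is won by the eventual owner of the least active level.
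\end{definition}

The winner is well defined: the levels before the least active one are hit finitely often, so its pool is eventually constant.

This is a Muller game. For each $h\leq\kappa$, use four colors to signal that a round hits level $h$, that it increments at level $h$, that it resets at level $h$, and that $\Pl_1$ owns level $h$. Intermediate vertices implement the stages and display the colors of a round one at a time. With one neutral color, there are $4\kappa+1$ colors, and the number of vertices is at most
\begin{equation}\label{eq:concession}
|T|\cdot\kappa!\cdot(\kappa+1)^{O(1)}\cdot\prod_{i\in K}|Q_i| .
\end{equation}

\subsection{From concessions to counters}

A player who wins the concession game can win the meter game by imagining an opponent who concedes only on seeing larger and larger counter values.

\begin{lemma}\label{lem:simulate}
Let $\sigma$ be a finite-memory winning strategy of a player $\Pl$ in the concession game. Then $\Pl$ has a winning strategy in the meter game such that each of its outcomes is the edge sequence of a play consistent with $\sigma$.
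\end{lemma}
\begin{proof}
Player $\Pl$ simulates a play of the concession game. It makes its own choices with $\sigma$ and copies the edges picked by its opponent. It also stores the counter of every meter, setting it to $0$ at each restart. For each $h$, let $n_h$ be the number of earlier rounds that hit a level at most $h$. In Stage~2, the simulated opponent concedes the least level $h$ that is owned by $\Pl$ and whose counter exceeds $n_h$. If there is no such level, it concedes nothing. This rule ensures the following.
\begin{quote}
$(\ast)$ If $\Pl$ owns level $j$ and the counter at level $j$ exceeds $n_j$ after Stage~1, then the round hits a level at most $j$.
\end{quote}
Let $\rho$ be an outcome, and let $h$ be the least active level of the simulated play. From some round $r_0$ on, no level $j<h$ is hit. From then on, the meters $i_1,\dots,i_{h-1}$ stay in place and are not restarted. The numbers $n_1,\dots,n_{h-1}$, the pool $S=S_h$ and the owners of levels $1,\dots,h$ are constant as well. Since $\sigma$ is winning, $S$ favors $\Pl$. It suffices to prove that $U(\rho)=S$.

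\medskip\noindent\textbf{Every meter of $S$ is in $U(\rho)$.}
We may assume that $h\leq\kappa$. Suppose that level $h$ is hit finitely often. Then $n_h$ is eventually constant, and the meter at level $h$ is eventually fixed and no longer restarted. As the level is active, its counter tends to infinity. By $(\ast)$, levels at most $h$ are hit infinitely often, a contradiction.

So level $h$ is hit infinitely often, and $n_h\to\infty$. Consider two consecutive hits of level $h$ after $r_0$. The first places some meter $i\in S$ at level $h$ and restarts it. The hits in between concern larger levels, so they neither move nor restart $i$. Since $\Pl$ owns level $h$, the second hit is a concession of the simulated opponent. The counter of $i$ therefore exceeds $n_h$ at that moment. The rotations bring every $i\in S$ to level $h$ infinitely often. Hence $\limsup_n\val_i(\rho_{n\to})=\infty$, and $i\in U(\rho)$.

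\medskip\noindent\textbf{No other meter is in $U(\rho)$.}
We prove by induction on $j<h$ that the counter of $i_j$ is bounded from round $r_0$ on. This implies that $i_j$ has a finite value on the suffix of $\rho$ that follows its last start.

If $\Pl$ owns level $j$, then $(\ast)$ bounds the counter by the constant $n_j$. Suppose that the opponent owns level $j$. The \emph{snapshot} of a round consists of the position, the memory state of $\sigma$ and the counters of $i_1,\dots,i_{j-1}$, all taken at the beginning of the round. By induction, there are finitely many snapshots from round $r_0$ on, say $N$.

Assume that the counter of $i_j$ is unbounded. Then some interval of rounds after $r_0$ contains more than $N$ increments of $i_j$ and no reset of $i_j$. Two of the incrementing rounds, say $r<r'$, have the same snapshot. Follow the simulated play up to the beginning of round $r$, and then repeat rounds $r,\dots,r'-1$ forever. The position and the memory state recur, so this is a play of the concession game consistent with $\sigma$.

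The repeated rounds hit no level at most $j$. For $j'<j$, they restore the counter of $i_{j'}$, so they either reset it or never increment it. Thus no level $j'<j$ is active. They increment $i_j$ and do not reset it, so level $j$ is active. The opponent therefore wins this play, which contradicts the choice of $\sigma$.
\end{proof}

\begin{theorem}\label{thm:concession}
A player wins a meter game if and only if this player wins its concession game. Given $\F$ as a table, the winner can be computed in time $\big(|T|\cdot(\kappa+1)^\kappa\cdot\prod_i|Q_i|\big)^{O(1)}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:muller}, one player wins the concession game with finite memory. By Lemma~\ref{lem:simulate}, this player wins the meter game, so the other player wins neither game. The time bound follows from Proposition~\ref{prop:muller} and~\eqref{eq:concession}.
\end{proof}

\subsection{Uniform bounds}

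The next lemma will be used for unknown window sizes. Add $\eta$ further counters, called \emph{budgets}. They start at $0$, and each edge of the arena specifies an increment, a reset or a skip for each of them. A player wins \emph{within $M$} if it has a winning strategy in the meter game under which no budget ever exceeds $M$.

\begin{lemma}\label{lem:uniform}
A player who wins within some $M\in\IN$ also wins within
\[M^*=|V|\cdot\kappa!\cdot(4\kappa+2\eta+2)!\cdot\prod_{i\in K}|Q_i| .\]
\end{lemma}
\begin{proof}
Let $\Pl$ win within $M$. Extend the vertices with budget values in $\{0,\dots,M\}^\eta$. Keep the extended vertices from which $\Pl$ can prevent all overflows, and the edges between them that cause no overflow. The result is an arena in which the opponent has lost no choices. The meters run on it by reading the underlying edges. The strategy of $\Pl$ stays in this arena and wins its meter game. By Theorem~\ref{thm:concession}, $\Pl$ wins its concession game.

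By storing the budgets in memory, $\Pl$ can thus win the concession game of the original arena while keeping all budgets at most $M$. In particular, it can win while ensuring that every budget incremented infinitely often is reset infinitely often. This conjunction is a Muller condition with $4\kappa+2\eta+1$ colors. So $\Pl$ ensures it with a strategy $\sigma$ that has at most $(4\kappa+2\eta+2)!$ memory states.

There are at most $M^*$ pairs of a position and a memory state. Suppose that a budget exceeds $M^*$ in a play consistent with $\sigma$. Then two rounds that increment it, with no reset in between, begin with the same pair. Repeating the rounds from the first up to the second gives a play consistent with $\sigma$ that violates the condition on budgets. Hence $\sigma$ keeps all budgets at most $M^*$. Applying Lemma~\ref{lem:simulate} to $\sigma$ gives the required strategy.
\end{proof}

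\subsection{The one-player case}

Let $S\subseteq K$ be non-empty. Let $H$ be the product of the arena with the state spaces of the meters outside $S$. A closed walk of $H$ is \emph{calm} if it resets every meter outside $S$ that it increments.

\begin{lemma}\label{lem:oneplayer}
Some infinite path $\rho$ from the initial vertex satisfies $U(\rho)=S$ if and only if there are a reachable vertex $v$ of the arena and a vertex $b$ of $H$ with the following properties.
\begin{enumerate}
\item In $H$, the vertex $b$ is reachable from $v$ paired with the initial meter states.
\item For each $i\in S$, there is a calm closed walk $u_iy_iu_i'$ at $b$ in which $y_i$ is itself a calm closed walk. Moreover, meter $i$, started at the beginning of $u_i$, is in the same state before and after $y_i$, and is incremented but not reset along $y_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $U(\rho)=S$. By monotonicity, all meters outside $S$ have a finite value on a common suffix of $\rho$. Let $v$ be its first vertex, and start these meters there. A snapshot now consists of the current vertex of $H$ and their counters. Finitely many snapshots occur, say $N$. Choose one that occurs infinitely often, and let $b$ be its vertex.

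Start $i\in S$ at an occurrence of the chosen snapshot. Its counter is unbounded, so some later factor has more than $N|Q_i|$ increments of $i$ and no reset of $i$. Two of these increments are made from the same snapshot and the same state of $i$. Let $y_i$ run from just before the first to just before the second. Let $u_i$ be the walk from the start of $i$ to $y_i$, and let $u_i'$ continue to a later occurrence of the chosen snapshot. Both $y_i$ and $u_iy_iu_i'$ restore the counters outside $S$, so they are calm.

Conversely, go to $v$, then to $b$, and then follow the blocks $u_iy_i^nu_i'$ for all $i\in S$, successively for $n=1,2,\dots$. When started at its $n$th block, meter $i\in S$ reaches at least $n$. Hence $S\subseteq U(\rho)$ for the resulting path $\rho$.

Start a meter $j\notin S$ at $v$, and consider a factor, after the arrival in $b$, on which $j$ is not reset. By calmness, no complete block and no complete copy of some $y_i$ in this factor increments $j$. At most two blocks are partly covered by the factor. It thus has at most $2\max_i(|u_i|+2|y_i|+|u_i'|)$ increments of $j$. So the counter of $j$ is bounded, and $j\notin U(\rho)$.
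\end{proof}

\section{Unknown window sizes}\label{sec:unknown}

A \emph{parametric formula} is a window formula in which some fixed atoms, the \emph{$\Lambda$-atoms}, have the same symbol $\Lambda$ as their size. We write $\varphi[\lambda]$ for the result of replacing $\Lambda$ by an integer $\lambda\geq1$. The formula is \emph{positive} if every occurrence of a $\Lambda$-atom is under an even number of negations. It is \emph{negative} if every occurrence is under an odd number. The other atoms are unrestricted.

\begin{theorem}\label{thm:cutoff}
Consider either decision problem for a positive or negative parametric formula $\varphi$. One can compute in polynomial time an integer $\lambda^*$, written in binary, such that the answer for $\varphi[\lambda]$ is the same for all $\lambda\geq\lambda^*$.
\end{theorem}
\begin{proof}
If $\varphi$ is positive, let $\Pl=\Pl_1$, and call $\lambda$ \emph{sufficient} if the answer for $\varphi[\lambda]$ is yes. If $\varphi$ is negative, let $\Pl=\Pl_2$, and call $\lambda$ sufficient if the answer is no. In both cases the sufficient sizes form an upward-closed set. We must find a size that is sufficient whenever some size is.

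Build $\R$ and its meters for the atoms without $\Lambda$. For $N\in\IN$, interpret a $\Lambda$-atom with priority function $p$ as ``$\hat w_p(n)\leq N$ for all $n$'' if it is direct, and as the same statement for all but finitely many $n$ otherwise. Interpret the other atoms as in Theorem~\ref{thm:reduction}. Let $\Omega_N$ be the set of words on which $\varphi$ is then true. Making a $\Lambda$-atom true can only help $\Pl$. By~\eqref{eq:ticks}, we have $\varphi[\lambda]\sqsubseteq\Omega_\lambda\sqsubseteq\varphi[\lambda+1]$ in the positive case, and the reverse chain in the negative case. The games $\R(\Omega_N)$ are Borel and hence determined~\cite{Mar75}. Lemma~\ref{lem:transfer} therefore gives
\begin{equation}\label{eq:sandwich}
\lambda\text{ is sufficient}\ \Longrightarrow\ \Pl\text{ wins }\R(\Omega_\lambda)\ \Longrightarrow\ \lambda+1\text{ is sufficient}.
\end{equation}

We define a meter game with budgets that does not depend on $N$. For each $\Lambda$-atom, extend the vertices of $\R$ with a flag and the state of a copy of $\Win(p)$. The counter of this copy is a budget. After each labeled edge, $\Pl$ chooses a set of $\Lambda$-atoms to \emph{give up}, through a new unlabeled edge. Giving up an atom restarts its copy, resets its budget and raises its flag for good. The winning condition is that of $\R(\Omega_N)$ with a new interpretation of the $\Lambda$-atoms. A direct one is true if its flag is never raised, and a prefix-independent one is true if it is given up finitely often. Each of these conditions is expressed by one $\Count$ meter.

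Suppose that $\Pl$ wins $\R(\Omega_N)$. Let it follow the same strategy in the new game, and give up an atom exactly when its budget reaches $N+1$. Each time, the copy is following a window with more than $N$ ticks, and these windows are distinct. So a $\Lambda$-atom that is true in the sense of $\Omega_N$ is true in the new sense. Hence $\Pl$ wins the new game within $N+1$.

Conversely, suppose that $\Pl$ wins the new game within $M$. Let it use this strategy in $\R$, keeping the extra choices in memory. If an atom is given up finitely often, then~\eqref{eq:meter} gives $\hat w_p(n)\leq M$ for all steps $n$ after the last time it is given up. If it is never given up, this holds for all $n$. So a $\Lambda$-atom that is true in the new sense is true in the sense of $\Omega_M$. Hence $\Pl$ wins $\R(\Omega_M)$.

Let $M^*$ be the bound of Lemma~\ref{lem:uniform} for the new game. By~\eqref{eq:sandwich} and the last two paragraphs, $M^*+1$ is sufficient whenever some size is. The new game has exponentially many vertices, at most $k$ budgets, and at most $2k+2$ meters with at most $d+1$ states each. From these bounds we can compute in polynomial time an integer $\lambda^*\geq M^*+1$.
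\end{proof}

\section{Algorithms and complexity}\label{sec:complexity}

\subsection{Algorithms}

\subparagraph{Timed games.}
The algorithm builds the concession game of the region arena and solves it.

\begin{lemma}\label{lem:exptime}
Realizability of a window formula can be decided in time polynomial in the length of the input and the number $R$ of~\eqref{eq:size}. In particular, the problem is in \textsf{EXPTIME}.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:options}, the arena $\R$ can be built within this bound. The meter game of Theorem~\ref{thm:reduction} has $\kappa\leq2k+2$ meters. Its family $\F$ is tabulated by $2^\kappa$ evaluations of $\varphi$. Both $(\kappa+1)^\kappa$ and $(d+1)^k$ are polynomial in $R$, so Theorem~\ref{thm:concession} gives the time bound. Finally, $\log R$ is polynomial in the length of the input.
\end{proof}

\subparagraph{Timed automata.}
Here the region arena is explored without being stored.

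\begin{lemma}\label{lem:pspace}
Verification of window formulas is in \textsf{PSPACE}.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:reduction}, the answer is no exactly when $U(\rho)=S$ for some path $\rho$ from the initial vertex and some $S\notin\F$. Such a set $S$ is non-empty. We guess $S$ and check that $S\notin\F$ by evaluating the formula. We then guess the vertices $v$ and $b$ of Lemma~\ref{lem:oneplayer}, and guess the required walks edge by edge, one after the other. It suffices to store a constant number of vertices of $H$ and of meter states, and $O(\kappa)$ bits that record which increments and resets have occurred. Vertices have polynomial-size descriptions, and Lemma~\ref{lem:options} provides their outgoing edges. Savitch's theorem concludes.
\end{proof}

\subsection{Lower bounds}

Verification is \textsf{PSPACE}-hard and realizability is \textsf{EXPTIME}-hard already for a single fixed atom~\cite{MRS21}. We now show that the polarity assumption of Theorem~\ref{thm:cutoff} cannot be removed for games.

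\begin{lemma}\label{lem:undecidable}
Given a TG and a parametric formula $\varphi$, it is undecidable whether $\varphi[\lambda]$ is realizable for some $\lambda\geq1$. This holds with one clock besides $\gamma$, three direct $\Lambda$-atoms with priorities in $\{0,1\}$, and two B\"uchi atoms.
\end{lemma}
\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with both counters at zero~\cite{Min67}. An instruction halts, increments a counter, or branches on whether a counter is zero and decrements it if it is not.

\medskip\noindent\textbf{The game.}
There are three priority functions $p_0,p_1,p_2$, which equal $1$ unless stated otherwise. There are two sinks, $\mathsf{good}$ and $\mathsf{early}$, with trivial invariants and all priorities $0$. Every other location has a \emph{duration} $c\in\{0,1,2\}$: its invariant is $x\leq c$, and its $\Pl_1$ edges have guard $x=c$. Each edge resets $x$ and has its own action. The \emph{age} of $j\in\{0,1,2\}$ is the time since a location with $p_j=0$ was last left, or since the start of the play if there is none. Ages are integers whenever an edge is taken.

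Each instruction is simulated by a \emph{phase}, with offsets $e_0,e_1,e_2\in\{0,1\}$ defined below. During a phase, $\Pl_1$ repeatedly chooses, at a location of duration $0$, between two operations.
\begin{itemize}
\item To \emph{wait}, it passes through a location of duration $1$.
\item To \emph{close $j$}, it passes through a \emph{claim location} and then through a location with $p_j=0$, both of duration $0$.
\end{itemize}
The locations store enough information to enforce that $1$ and $2$ are closed once each, in either order, before $0$ is closed. Closing $0$ ends the phase. For $j\in\{1,2\}$, the locations also record whether a wait occurred between closing $j$ and closing $0$. The next instruction treats counter $j$ as zero exactly when there was no such wait. The first instruction treats both counters as zero.

To increment counter $j$, the offsets are $e_j=1$ and $0$ for the other two indices. To decrement it, they are $e_j=0$ and $1$ for the other two. After a successful zero test, they are all $0$. The halting instruction leads to $\mathsf{good}$.

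On entering a claim location for $j$, player $\Pl_1$ claims that
\[\text{age of }j+e_j=\lambda-1 .\]
There, $\Pl_2$ has two unguarded edges, and it has no edges elsewhere. Both lead to locations where $p_j=1$ and the other two priorities are $0$. The objection \emph{too late} leads to such a location of duration $e_j$, from which $\Pl_1$ goes to $\mathsf{good}$. The objection \emph{too early} leads to one of duration $e_j+1$, from which $\Pl_1$ goes to $\mathsf{early}$. The formula is
\[\varphi=\big(\Buchi(\{\mathsf{good}\})\wedge\chi\big)\vee\big(\Buchi(\{\mathsf{early}\})\wedge\neg\chi\big),
\qquad\chi=\bigwedge_{j=0}^2\DTW(p_j,\Lambda).\]

Let $\tau_j^n$ be the time at which $j$ is closed in phase $n$, with $\tau_j^0=0$. If all claims are true, then $\tau_j^n=\tau_j^{n-1}+\lambda-1-e_j$. The difference $\tau_0^n-\tau_j^n$ then changes by $e_j-e_0$ in each phase. By induction, it is the value of counter $j$ after $n$ instructions, and all zero tests are correct.

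\medskip\noindent\textbf{If the machine halts, some instance is realizable.}
Let $B$ bound the counters along the run, and take $\lambda=B+3$. The times given by the recurrence satisfy $\tau_0^{n-1}<\tau_j^n\leq\tau_0^n$. So $\Pl_1$ can follow the run with true claims, and all ages stay below $\lambda$ while it does so. It always proposes the next edge of this finite plan with the remaining delay. After an objection it proposes the edge to the sink, and in a sink it proposes $(1,\bot)$. Each blamed step thus advances the plan or lets one time unit pass in a sink. Hence $\Pl_1$ is blamed finitely often if time converges.

Suppose that time diverges. Without objection, the play reaches $\mathsf{good}$ and satisfies $\chi$. After \emph{too late}, the age of $j$ reaches only $\lambda-1$, so the same holds. After \emph{too early}, it reaches $\lambda$, so the play violates $\chi$ and ends in $\mathsf{early}$. In all cases $\varphi[\lambda]$ holds.

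\medskip\noindent\textbf{If some instance is realizable, the machine halts.}
Fix a winning strategy for $\varphi[\lambda]$. Say that $\Pl_2$ is \emph{passive} if it proposes $\bot$ with the delay of $\Pl_1$ and the move of $\Pl_1$ is selected. Then $\Pl_1$ is blamed. So every play consistent with the strategy in which $\Pl_2$ is eventually passive is time-divergent and satisfies $\varphi[\lambda]$. Let $\pi$ be the play in which $\Pl_2$ is always passive. It reaches $\mathsf{good}$ through the halting instruction and satisfies $\chi$.

Suppose that a claim for $j$ along $\pi$ is false, and let $a$ be the age of $j$ at that point. Let $\Pl_2$ object there, win the tie, and be passive afterwards. If $a+e_j\geq\lambda$, the objection \emph{too late} gives a play that ends in $\mathsf{good}$ and violates $\chi$. Otherwise $a+e_j\leq\lambda-2$, and the objection \emph{too early} gives a play that ends in $\mathsf{early}$. In it, the age of $j$ stays below $\lambda$ after the claim, and all other windows are no longer than in $\pi$, so $\chi$ holds. Both cases contradict the choice of the strategy. Hence all claims along $\pi$ are true, and the machine halts.
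\end{proof}

\subsection{Wrap-up}

Lemmas~\ref{lem:exptime} and~\ref{lem:pspace}, with the lower bounds of~\cite{MRS21}, give our main result.

\begin{theorem}\label{thm:main}
For arbitrary Boolean combinations of fixed and bounded timed window parity objectives, direct or prefix-independent, and of B\"uchi objectives, verification is \textsf{PSPACE}-complete and realizability is \textsf{EXPTIME}-complete.
\end{theorem}

Optimizing one shared window size is no more expensive, provided that it has a single polarity.

\begin{theorem}\label{thm:unknown}
For a positive or negative parametric formula $\varphi$, the integers $\lambda\geq1$ for which the answer for $\varphi[\lambda]$ is yes form an interval, possibly empty or infinite. This interval can be computed in polynomial space for verification and in exponential time for realizability. For arbitrary parametric formulas, it is undecidable whether some instance is realizable.
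\end{theorem}
\begin{proof}
For a positive or negative formula, the answer is monotone in $\lambda$. By Theorem~\ref{thm:cutoff}, it is constant from $\lambda^*$ on. A binary search in $\{1,\dots,\lambda^*\}$ makes polynomially many calls, on inputs of polynomial length, to the algorithms of Theorem~\ref{thm:main}. The last claim is Lemma~\ref{lem:undecidable}.
\end{proof}

The proof of Lemma~\ref{lem:undecidable} relies on the objections of $\Pl_2$. We leave open whether the corresponding question for verification is decidable when the unknown size has both polarities.

\end{document}
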